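# Last-Iterate Convergence of Proximal Shuffling Methods without the Composite Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex finite sums with a general regularizer, the best known last-iterate guarantee for shuffling gradient methods is due to Liu and Zhou (2024). It contains the norm of the gradient at the constrained or regularized optimum, and this term can cancel the entire $n^{1/3}$ gain of random shuffling. Whether it can be removed has remained open. We show that it is unavoidable for their method, whatever the stepsizes and permutations. We then show that it disappears if the inner steps reuse the subgradient produced by the previous proximal call. The corrected method has the same cost per epoch and improves their rates for every ordering under the same assumptions. With random reshuffling and at most $m$ proximal calls per epoch, its last iterate after $K$ epochs has expected error
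$$O\left(\frac{LD^2}{mK}+\min\left\{\frac{\sigma_*D}{\sqrt{nK}},\ \Big(\frac{L\sigma_*^2D^4}{nK^2}\Big)^{1/3}\right\}\right),$$
where $\sigma_*^2$ is the centered gradient variance at the optimum. For $m=n$, this extends the best known unregularized rate to every closed convex regularizer.

## 1 Introduction

Constrained and regularized empirical risk minimization problems have the form
$$\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where the $f_i$ are convex and $L_i$-smooth and $\psi$ is convex. A shuffling method visits every component once in each of $K$ epochs. The order may be redrawn in every epoch (Random Reshuffling, RR), drawn once (Shuffle Once, SO), or deterministic (Incremental Gradient, IG).

Let $x_*$ be a minimizer and $x_1$ the initial point, and set
$$D=\|x_1-x_*\|,\qquad \beta_*=\|\nabla f(x_*)\|,\qquad \sigma_*^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x_*)-\nabla f(x_*)\|^2 .$$
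Write $\bar L$ and $L^*$ for the mean and the maximum of the $L_i$, and $L_f\le\bar L$ for a smoothness constant of $f$. We abbreviate
$$\mathcal R(L,V)=\left(\frac{LVD^4}{K^2}\right)^{1/3}.$$

Liu and Zhou [LZ24, Theorem 4.4] analyze the method that takes $n$ gradient steps and then one proximal step. For random permutations they prove
$$\mathbb E[F(x_{K+1})-F(x_*)]=\widetilde O\left(\frac{\sqrt{\bar LL^*}D^2}{K}+\mathcal R\Big(\bar L,\frac{\sigma_{\rm rand}^2}{n}\Big)\right),\qquad \sigma_{\rm rand}^2=\sigma_{\rm any}^2+n\beta_*^2,$$
where $\sigma_{\rm any}^2=\sigma_*^2+\beta_*^2$. For arbitrary permutations, $\sigma_{\rm any}^2$ takes the place of $\sigma_{\rm rand}^2/n$. This theorem falls behind the unregularized theory in two ways.

*The gain from randomness is lost.* An active constraint or penalty typically makes $\beta_*>0$. Since $\sigma_{\rm rand}^2/n\ge\beta_*^2$, the bound then stops improving with $n$. Liu and Zhou ask whether $\sigma_{\rm rand}$ can be replaced by $\sigma_{\rm any}$. A recent survey [Emm27, Table 1] still lists their bound as the best known and the $\beta_*$ term as open.

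*The stepsize is of order $1/n$.* For $\psi=0$, RR is now known to tolerate stepsizes of order $1/L^*$ and to be at least as fast as SGD for every $K$ [Liu26]. We know of no such result for a general $\psi$.

This leads to our question.

> *Can the last iterate of a shuffling method converge as fast with an arbitrary regularizer as without one?*

**Table 1.** Bounds on the function value gap. "Random" means that each permutation is uniformly distributed, as in RR and SO. "Prox" counts proximal calls per epoch.

| Reference | Rate | Order | Output | General $\psi$ | Prox |
|---|---|---|---|---|---|
| [LZ24] | $\widetilde O\big(\frac{\sqrt{\bar LL^*}D^2}{K}+\mathcal R(\bar L,\sigma_*^2+\beta_*^2)\big)$ | Any | Last | ✓ | 1 |
| **Theorem 4.1** | $O\big(\frac{\bar LD^2}{K}+\mathcal R(\bar L,\sigma_*^2)\big)$ | Any | Last | ✓ | 1 |
| [LZ24] | $\widetilde O\big(\frac{\sqrt{\bar LL^*}D^2}{K}+\mathcal R(\bar L,\frac{\sigma_*^2}n+\beta_*^2)\big)$ | Random | Last | ✓ | 1 |
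| **Theorem 4.1** | $O\big(\frac{\bar LD^2}{K}+\mathcal R(\bar L,\frac{\sigma_*^2}n)\big)$ | Random | Last | ✓ | 1 |
| [Liu26] | $O\big(\frac{L^*D^2}{nK}+\min\{\frac{\sigma_*D}{\sqrt{nK}},\mathcal R(\bar L,\frac{\sigma_*^2}n)\}\big)$ | RR | Average | ✗ | – |
| [CZ26] | $\widetilde O\big(\frac{L^*D^2}{nK}+\min\{\frac{\sigma_*D}{\sqrt{nK}},\mathcal R(L^*,\frac{\sigma_*^2}n)\}\big)$ | RR | Last | ✗ | – |
| **Corollary 4.3** | $O\big(\frac{L^*D^2}{mK}+\min\{\frac{\sigma_*D}{\sqrt{nK}},\mathcal R(L_f,\frac{\sigma_*^2}n)\}\big)$ | RR | Last | ✓ | $\le m$ |

### 1.1 Our Contributions

The answer is yes, after a small change to the method.

- With one proximal call per epoch, a corrected method replaces both $\sigma_{\rm any}$ and $\sigma_{\rm rand}$ by the smaller $\sigma_*$ (Theorem 4.1).
- Under RR, more frequent proximal calls permit proportionally larger stepsizes. This yields the unregularized rate for every $\psi$ and every $K$ (Theorem 4.2 and Corollary 4.3).
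- Neither standard placement of the proximal step attains this rate. One uncorrected call per epoch forces the $\beta_*$ term (Theorem 4.4). A call after every step forces an error of order $\sigma_*D/\sqrt{nK}$ (Theorem 4.5). Both lower bounds hold for all stepsize sequences and all permutations.

## 2 Related Work

**Shuffling without a regularizer.** The average-iterate rate $n^{-1/3}K^{-2/3}$ appears in [MKR20], and [CLY23] gives a matching lower bound for small constant stepsizes. Last-iterate versions were obtained in [LZ24, CD25], and data-dependent smoothness constants in [CLD23]. Liu [Liu26] removed the $1/n$ stepsize restriction for RR and proved lower bounds for constant stepsizes. Last-iterate bounds for large stepsizes, with logarithmic losses, followed in [CZ26, LGH26]. Table 1 quotes [CZ26] as summarized in [Emm27].

**Shuffling with a regularizer.** One proximal call per epoch was studied in [MKR22] under strong convexity and in [LZ24] without it. Li [Li26] shows that a term $\beta_*^2/K^2$ is unavoidable in the squared distance for strongly convex problems and constant stepsizes. That is the closest predecessor of Theorem 4.4, which treats the convex case and arbitrary schedules. A projection or proximal call after every step is analyzed in [NJN19] for bounded gradients and domains, and in [LZ25] for Lipschitz components. For the last iterate of proximal SGD, see [CR26].

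**Borrowed ideas.** Our correction is the control variate of ProxSkip [MMSR22], used here with shuffled data and deterministic proximal times. The normal-map method of [QLM23] uses a related correction for nonconvex reshuffling. Comparing suffix averages with earlier iterates is due to [SZ13, Ora20]. The linearly decaying schedule comes from [ZG23] and is used for Lipschitz components in [LZ24]. Controlling without-replacement bias by coupling and stability follows [NJN19, SKM21].

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, and
$$B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle,\qquad \operatorname{prox}_{\tau\psi}(w)=\operatorname*{argmin}_x\Big\{\tau\psi(x)+\tfrac12\|x-w\|^2\Big\}.$$
The symbols $O(\cdot)$ and $\lesssim$ hide only absolute constants, while $\widetilde O(\cdot)$ also hides logarithms. Throughout, $n\ge2$, $K\ge1$, $D>0$, smoothness constants are positive, and $1/0=\infty$.

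Our assumptions are those of [LZ24, Theorem 4.4]. They are in force in all upper bounds.

**Assumption 3.1.** $F$ has a minimizer $x_*$, with $F_*=F(x_*)$ finite.

**Assumption 3.2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\psi$ is proper, closed and convex.

**Assumption 3.3.** Each $\nabla f_i$ is $L_i$-Lipschitz.

**Lemma 3.4.** *A differentiable convex function $g$ is $L$-smooth if and only if $B_g(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$. In that case:*

*(a) $\|\nabla g(x)-\nabla g(y)\|^2$ is at most $2LB_g(x,y)$ and at most $L\langle\nabla g(x)-\nabla g(y),x-y\rangle$. Hence $x\mapsto x-\eta\nabla g(x)$ is nonexpansive for $0\le\eta\le2/L$.*

*(b) If $g\ge0$, then $\|\nabla g(y)\|^2\le2Lg(y)$ and $g(x)\le2g(y)+L\|x-y\|^2$.*

The equivalence and (a) are in [Nes18, Theorem 2.1.5]. The first claim of (b) is the quadratic upper bound at $x=y-\nabla g(y)/L$. The second follows from the same upper bound and Young's inequality.

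## 4 Corrected Proximal Shuffling Gradient Method

Each epoch is cut into $m$ consecutive blocks of fixed sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Processing one block is a *round*. There are $T=mK$ rounds, and round $t$ has size $b_t$.

> **Algorithm 1.**
>
> **Input:** $x_1\in\operatorname{dom}\psi$, $v_1\in\mathbb R^d$, $m\in[n]$, and $\tau_1,\dots,\tau_T>0$.
>
> For each epoch $k\in[K]$, choose a permutation $\pi_k$ of $[n]$. For each of its rounds $t=(k-1)m+1,\dots,km$:
>
> 1. Set $y\leftarrow x_t$.
> 2. For each index $j$ of the block, in order, set $y\leftarrow y-\frac{\tau_t}{b_t}\big(\nabla f_j(y)+v_t\big)$.
> 3. Set $x_{t+1}=\operatorname{prox}_{\tau_t\psi}(y+\tau_tv_t)$.
> 4. Set $v_{t+1}=v_t+(y-x_{t+1})/\tau_t$.
>
> **Return** $x_{T+1}$.

An epoch uses $n$ component gradients, $m$ proximal calls and a constant number of stored vectors. Three familiar methods are closely related:

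- If $\psi=0$ and $v_1=0$, Algorithm 1 is plain shuffling SGD.
- If $m=n$, then $v_t$ cancels and each round is the usual step $x_{t+1}=\operatorname{prox}_{\tau_t\psi}(x_t-\tau_t\nabla f_j(x_t))$.
- If $m=1$, $v_t\equiv0$ and line 4 is deleted, we get the method of [LZ24] with $\eta_k=\tau_k/n$. We call it the *uncorrected method*.

### 4.1 Last-Iterate Convergence Rates

All upper bounds use the schedule
$$\tau_t=\tau\,\frac{T-t+1}{T},\tag{1}$$
and $c>0$ is a sufficiently small absolute constant.

In this subsection $v_1=-\nabla f(x_1)$, which costs one extra pass in total. That pass is unnecessary if $m=n$ or $\psi=0$. In general, taking $v_1=0$ adds only $O(\tau\beta_*^2/T)$ to the bounds. Theorem B.1 covers every $v_1$ and every admissible $\tau$.

#### 4.1.1 One Proximal Call per Epoch

**Theorem 4.1.** *Let $m=1$, and define $(L,V)$ by one of the following settings.*

- *(I) Arbitrary permutations: $(L,V)=(\bar L,\sigma_*^2)$.*
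- *(II) Each $\pi_k$ is uniform, with any dependence across epochs: $(L,V)=(\bar L,\sigma_*^2/n)$.*
- *(III) RR: $(L,V)=(L_f,\sigma_*^2/n)$.*

*With $\tau=\frac cL\wedge\big(\frac{D^2}{LVK}\big)^{1/3}$, Algorithm 1 satisfies*
$$\mathbb E[F(x_{K+1})-F_*]\lesssim\frac{LD^2}{K}+\mathcal R(L,V).$$
*In setting (I) the bound holds without the expectation.*

For random permutations, the $K^{-2/3}$ term improves on [LZ24] by at least the factor $(\sigma_{\rm rand}/\sigma_*)^{2/3}$. This exceeds $n^{1/3}$ whenever $\beta_*\ge\sigma_*$. If $\sigma_*=0<\beta_*$, the rate itself improves from $K^{-2/3}$ to $K^{-1}$.

#### 4.1.2 Several Proximal Calls per Epoch

**Theorem 4.2.** *Under RR, for any $m\in[n]$ and $\tau=\frac{c}{L^*}\wedge\frac{D\sqrt n}{\sigma_*m\sqrt K}$, Algorithm 1 satisfies*
$$\mathbb E[F(x_{T+1})-F_*]\lesssim\frac{L^*D^2}{mK}+\frac{\sigma_*D}{\sqrt{nK}}.$$

The component stepsize may now be of order $m/(nL^*)$. For $m=n$, the theorem gives the SGD rate for the last iterate of ordinary per-step proximal RR, even after one epoch. It needs neither bounded gradients, nor a bounded domain, nor a Lipschitz regularizer.

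**Corollary 4.3.** *Under RR, for any budget $m\in[n]$, Algorithm 1 can be tuned to use at most $m$ proximal calls per epoch and return a last iterate with expected gap*
$$O\left(\frac{L^*D^2}{mK}+\min\left\{\frac{\sigma_*D}{\sqrt{nK}},\ \Big(\frac{L_f\sigma_*^2D^4}{nK^2}\Big)^{1/3}\right\}\right).$$

For $m=n$ this is the rate of [Liu26, Corollary 1], with $L_f$ in place of $\bar L$. That result concerns the average iterate and $\psi=0$.

### 4.2 Limits of the Standard Methods

**Theorem 4.4.** *Consider the uncorrected method.*

*(a) In settings (I)–(III), with $\tau=\frac cL\wedge\big(\frac{D^2}{L(V+\beta_*^2)K}\big)^{1/3}$,*
$$\mathbb E[F(x_{K+1})-F_*]\lesssim\frac{LD^2}{K}+\mathcal R(L,V+\beta_*^2).$$

*(b) Fix an even $n$, $K\ge1$, $L,D>0$ and $\beta\ge0$. There is a two-dimensional problem with identical $L$-smooth convex components, initial distance $D$ and $\beta_*=\beta$ such that, for all $\tau_1,\dots,\tau_K>0$ and all permutations,*
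$$F(x_{K+1})-F_*\ge\frac1{24}\max\left\{\frac{LD^2}{K},\ LD^2\wedge\mathcal R(L,\beta^2)\right\}.$$

On this problem (a) is tight once $K\ge\beta/(LD)$. The problem has $\sigma_{\rm any}=\beta$, and the lower bound does not decrease with $n$. So $\sigma_{\rm rand}$ cannot be replaced by $\sigma_{\rm any}$ for the method of [LZ24], which settles their question. On the same problem, Theorem 4.1 gives $O(LD^2/K)$.

**Theorem 4.5.** *Fix $2\le m\le n$, $K\ge1$ and $\sigma,D>0$. There is a problem with linear components, initial distance $D$, $\sigma_*=\sigma$ and $\beta_*=0$ on which Algorithm 1 satisfies*
$$F(x_{T+1})-F_*\ge\frac{\sigma D}{8\sqrt{nK}}$$
*for all $v_1$, all $\tau_1,\dots,\tau_T>0$ and all permutations.*

Thus the noise term of Theorem 4.2 is tight for every $m\ge2$. In particular, per-step proximal RR cannot attain the $K^{-2/3}$ rate. This is why Corollary 4.3 uses only one proximal call per epoch when $K$ is large.

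## 5 Proof Idea

Moving a linear function from $f$ to $\psi$ does not change $F$, but it does change the trajectory of the uncorrected method. Algorithm 1 is invariant under this operation, because $v_t$ absorbs the shift. We may therefore assume $\nabla f(x_*)=0$, which removes $\beta_*$.

The price is an inner drift of size $\tau_t\|v_t\|$. The vector $v_t$ is determined by the previous proximal step, so the negative term $-\|x_t-x_{t-1}\|^2$ of that step pays for the drift.

For $m>1$, a block is no longer the full sum, and it is correlated with the current iterate. We bound the resulting bias by proving that a corrected round is nonexpansive as a map from one proximal input to the next.

Adding up these biases directly would lose a factor $\log m$ in the final epoch. However, an earlier iterate of the same epoch has the same bias against every later block. When that iterate serves as a comparator, its bias enters with the opposite sign, and the coefficients in the final epoch telescope.

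## 6 Limitation

The stepsizes depend on the horizon and on problem parameters. Theorem 4.2 needs independent permutations and does not cover SO. Our lower bounds concern the stated methods, and we do not prove that the $K^{-2/3}$ term of Theorem 4.1 is optimal over all schedules. Like the earlier bounds in Table 1, ours describe shuffling methods. They are not claimed to beat full-batch, accelerated or variance-reduced methods.

## A Important Notations

**Settings.** Let $b=n/m$, so that $b/2\le b_t\le2b$. To settings (I)–(III) we add:

- (IV) RR with any $m\in[n]$: $(L,V)=(L^*,\sigma_*^2/b)$.

In setting (I) we fix the sequence of permutations, so expectations are trivial. In every setting there are finitely many outcomes, so all expectations are finite.

Put $\epsilon=L\tau\le c\le1/4$. Constants denoted by $C$ or hidden in $\lesssim$ do not depend on $c$, which we decrease finitely many times.

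**Normalization.** Let $g_*=\nabla f(x_*)$. Replace $f_i$ by $f_i-\langle g_*,\cdot\rangle$, $\psi$ by $\psi+\langle g_*,\cdot\rangle$, and $v_1$ by $v_1+g_*$. We have
$$\operatorname{prox}_{\tau_t(\psi+\langle g_*,\cdot\rangle)}(w+\tau_t g_*)=\operatorname{prox}_{\tau_t\psi}(w).$$
By induction, every $y$ and $x_t$ is unchanged, and every $v_t$ is shifted by $g_*$. The objective $F$, the smoothness constants and $\sigma_*$ are also unchanged.

Optimality gives $-g_*\in\partial\psi(x_*)$. After subtracting constants, we may therefore assume in all upper-bound proofs that
$$\nabla f(x_*)=0,\qquad f_i(x_*)=\psi(x_*)=0,\qquad f=B_f(\cdot,x_*)\ge0,\qquad\psi\ge0 .$$

**One round.** Let $\phi_1,\dots,\phi_{b_t}$ be the components of round $t$. Let $y_i$ be the point at which $\phi_i$ is queried, and let $g_i=\nabla\phi_i(y_i)$. Define
$$h_t=\frac1{b_t}\sum_i\phi_i,\qquad G_t=\frac1{b_t}\sum_ig_i,\qquad P_i=\frac1{b_t}\sum_{l<i}\nabla\phi_l(x_*),$$
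$$e_t=\frac1{b_t}\sum_iB_{\phi_i}(x_t,y_i),\qquad a_t=B_{h_t}(x_t,x_*),\qquad d_t=\|x_{t+1}-x_t\| .$$
In all four settings, $f$ and $h_t$ are $L$-smooth. Lines 1–3 of Algorithm 1 give
$$x_{t+1}=\operatorname{prox}_{\tau_t\psi}(w_{t+1}),\qquad w_{t+1}:=x_t-\tau_tG_t,\tag{2}$$
and line 4 gives
$$w_{t+1}=x_{t+1}+\tau_tv_{t+1},\qquad v_{t+1}\in\partial\psi(x_{t+1}).\tag{3}$$

**Expectations.** We use
$$\Delta_t=\mathbb EF(x_t),\qquad \Phi_t=\mathbb Ef(x_t)\le\Delta_t,\qquad A_t=\mathbb Ea_t,\qquad \zeta_t=\mathbb E(f-h_t)(x_t),$$
$$\nu_t=\tau_t^2\,\mathbb E\|v_t\|^2,\qquad U_t=\frac1{b_t}\sum_i\mathbb E\|g_i\|^2,\qquad Q_t=LA_t+L\Phi_t+\mathbb E\|\nabla h_t(x_*)\|^2+\epsilon V .$$
We set $\nu_{T+1}=0$ and write $\operatorname{av}(X)=\frac1T\sum_{t=1}^TX_t$.

**Weights.** Let
$$\Gamma_t=\sum_{s=t}^T\tau_s,\qquad S_q=\frac1{\Gamma_q}\sum_{t=q}^T\tau_t\Delta_{t+1},\qquad M=\max_{q\in[T]}S_q .$$
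Then $\Delta_{T+1}=S_T\le M$. With $\alpha_t=2/(T-t+2)$ for $t\in[T+1]$, the schedule (1) satisfies
$$\frac{\tau_t}{\Gamma_t}=\alpha_t,\qquad\frac{\tau_t^2}{\Gamma_t}\le\frac{2\tau}T,\qquad\Gamma_{t-1}\le3\Gamma_t\ \ (2\le t\le T),\qquad\frac{\tau T}2\le\Gamma_1\le\tau T.\tag{4}$$

## B Full Theorems and Proofs

The lemmas used here are proved in Appendices C and D.

### B.1 Upper Bounds

**Theorem B.1** (full version of Theorems 4.1 and 4.2). *Use the schedule (1) with any $\tau\le c/L$ and any fixed $v_1$. Let $R^2=D^2+\tau^2\|v_1+\nabla f(x_*)\|^2$. Then*
$$\mathbb E[F(x_{T+1})-F_*]\lesssim\frac{R^2}{\tau T}+\begin{cases}L\tau^2V&\text{in settings (I)–(III)},\\ \tau V&\text{in setting (IV)}.\end{cases}$$

*Proof.* We have $\Phi_1\le LD^2/2$. Lemma D.2 with unit weights therefore gives
$$\operatorname{av}(\Phi)\le M+\frac{LD^2}{2T}.\tag{5}$$
We apply Lemma C.3 with an index $q$ for which $S_q=M$.

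*Settings (I)–(III).* Here $h_t=f$, so $\zeta_t=0$ and $Q_t=2L\Phi_t+\epsilon V$. Thus
$$M\le\frac{R^2}{\tau T}+C\epsilon\operatorname{av}(\Phi)+CL\tau^2V.$$
Insert (5) and use $\epsilon L\le1/\tau$. For small $c$, the term $C\epsilon M$ is absorbed on the left, which proves the claim.

*Setting (IV).* We first control the gradients. Inequality (9) with $L'=L$ and Lemma C.2 give
$$\operatorname{av}(U)\lesssim L^2\operatorname{av}(\nu)+L\operatorname{av}(A)+\sigma_*^2 .$$
Lemma C.5 gives
$$L\operatorname{av}(A)\le2L\operatorname{av}(\Phi)+\frac{8\epsilon^2}{b^2}\operatorname{av}(U).$$
Lemma D.1 gives $\mathbb E\|\nabla h_t(x_*)\|^2\le2\sigma_*^2/b$. For small $c$, these three inequalities imply
$$\operatorname{av}(U)\lesssim L^2\operatorname{av}(\nu)+L\operatorname{av}(\Phi)+\sigma_*^2,\qquad
\tau\operatorname{av}(Q)\lesssim\epsilon\operatorname{av}(\Phi)+\frac\tau b\big(\operatorname{av}(U)+\sigma_*^2\big).\tag{6}$$

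Next we bound the bias sum $\sum_t\kappa_t\zeta_t$ of Lemma C.3. Its coefficients are nonnegative, so we may insert the upper bound on $\zeta_t$ from Lemma C.5.

For a round $t$ in an epoch $k<K$,
$$\kappa_t\hat\tau_k\le\alpha_t\hat\tau_k\le\frac{2}{m(K-k)}\cdot\frac{\tau(K-k+1)}{K}\le\frac{4\tau}T .$$
These rounds contribute at most $C\frac\tau b\big(\operatorname{av}(U)+\sigma_*^2+L\operatorname{av}(\Phi)\big)$.

In the final epoch, $\kappa_t\le\hat\kappa_t$. We have
$$\sum_{t=2}^{T+1}\hat\kappa_t=\alpha_{T+1}-\alpha_1+1\le3 .$$
The ratio $\hat\kappa_{t+1}/\tau_t$ is nondecreasing, so Lemma D.2 gives $\sum_{t=2}^{T+1}\hat\kappa_t\Phi_t\le3M$. Also $\hat\tau_K=\tau/K$ and $\hat U_K\le K\operatorname{av}(U)$. The final epoch therefore contributes at most $C\frac\tau b\big(\operatorname{av}(U)+\sigma_*^2+LM\big)$.

Substitute these two contributions and (6) into Lemma C.3. Since $b\ge1$,
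$$M+\frac{\operatorname{av}(\nu)}{48\tau}\le\frac{R^2}{\tau T}+C\left(\frac{\tau\sigma_*^2}{b}+\epsilon\operatorname{av}(\Phi)+\epsilon M+\frac{\epsilon^2\operatorname{av}(\nu)}{\tau}\right).$$
Insert (5). For small $c$, the terms in $M$ and $\operatorname{av}(\nu)$ are absorbed on the left. ∎

**Proof of Theorems 4.1 and 4.2.** For $v_1=-\nabla f(x_1)$ we have $R^2\le(1+\tau^2L_f^2)D^2\le2D^2$. Substitute the stated values of $\tau$ into Theorem B.1. ∎

**Proof of Corollary 4.3.** Let $X=L_fD^2/K$ and $Y=\sigma_*D/\sqrt{nK}$. The minimum in the statement is $Y\wedge X^{1/3}Y^{2/3}$. If $X\le Y$, setting (III) of Theorem 4.1 gives $O(X^{1/3}Y^{2/3})$, which is the order of that minimum. If $X>Y$, the minimum equals $Y$, and Theorem 4.2 applies. ∎

**Proof of Theorem 4.4(a).** After normalization, the uncorrected method executes lines 1–3 with $v_t\equiv g_*$. Hence $\nu_t=\tau_t^2\beta_*^2$. Lemmas C.1 and C.2 and inequalities (10) and (12) do not use line 4, so they remain valid.

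By (12), $\tau_t\mathbb E\delta_t\le C\tau_t^2(Q_t+\epsilon\beta_*^2)$. Then (10) and (4) give
$$M\le\frac{D^2}{\tau K}+C\epsilon\operatorname{av}(\Phi)+CL\tau^2(V+\beta_*^2).$$
Apply (5), absorb $C\epsilon M$, and substitute $\tau$. ∎

### B.2 Lower Bounds

No normalization is applied in this subsection, and auxiliary symbols are local to each proof.

**Proof of Theorem 4.4(b).** Define $\lambda,\mu>0$ by
$$\lambda^2=\max\left\{\frac1{2K},\ \frac12\wedge\Big(\frac{\beta}{4KLD}\Big)^{2/3}\right\},\qquad\mu=\sqrt{1-\lambda^2}\ge\frac12 .$$
In coordinates $(p,q)$, let
$$f_i(p,q)=\frac L2(\lambda p+\mu q)^2+\beta q\quad\text{for all }i.$$
Let $\psi$ be the indicator of $\{q=0\}$, and let $x_1=(D,0)$. Then $x_*=0$, $\beta_*=\beta$ and $F(p,0)=L\lambda^2p^2/2$.

Consider an epoch that starts at $(p,0)$ with $p\ge0$ and has component stepsize $\eta$. With $u=\lambda p+\mu q$, a gradient step acts by
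$$p\leftarrow p-\eta L\lambda u,\qquad u\leftarrow(1-\eta L)u-\eta\mu\beta .$$
Put $s=n\eta L$ and $r=1-(1-\eta L)^n$. Summing the geometric series shows that the epoch ends at $(p^+,0)$, where
$$p^+=(1-\lambda^2r)p+\frac{\lambda\mu\beta}{L}(s-r).$$

Since $n$ is even, $r\le1$. If $r<0$, then $p^+\ge p$.

If $0\le r\le1$, then $s-r\ge r^2/4$. This is clear for $s\ge2$. For $s\le2$, Bernoulli's inequality gives $(1-s/n)^{n/2}\ge1-s/2\ge0$. Hence $r\le s-s^2/4$, and so $s-r\ge s^2/4\ge r^2/4$.

In either case,
$$p^+\ge(p\wedge D)-\max_{0\le r\le1}\Big(\lambda^2Dr-\frac{\lambda\mu\beta}{4L}r^2\Big)\ge(p\wedge D)-\Big(\lambda^2D\wedge\frac{L\lambda^3D^2}{\mu\beta}\Big)\ge(p\wedge D)-\frac D{2K}.$$
The last step uses the choice of $\lambda$. By induction, $p\ge D/2$ after $K$ epochs. The gap is therefore at least $L\lambda^2D^2/8$, which implies the claim. ∎

**Proof of Theorem 4.5.** We use coordinates $(p,q)\in\mathbb R\times\mathbb R^n$. With $\mathbf e_i$ the standard basis vectors, let
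$$f_i(p,q)=\langle\xi_i,q\rangle,\qquad\xi_i=\sigma\sqrt{\tfrac n{n-1}}\Big(\mathbf e_i-\tfrac1n\mathbf 1\Big).$$
Then $f=0$ and $\sigma_*=\sigma$. Since $b_t\le\lceil n/2\rceil$ and $b_t\le2n/m$, the mean $\bar\xi$ of any block satisfies
$$\|\bar\xi\|^2=\frac{\sigma^2(n-b_t)}{b_t(n-1)}\ge\frac{\sigma^2m}{4n}=:\gamma^2 .$$

Let $\lambda=1/(2\sqrt T)$ and $\mathcal C=\{(p,q):\|q\|\le\lambda p\}$. Set $\psi(p,q)=\lambda\gamma p$ on $\mathcal C$ and $\psi=+\infty$ elsewhere. Take $x_1=(D,0)$. The minimizer is $0$.

By (2), a round maps $(p,q)\in\mathcal C$ to the projection $(p^+,q^+)$ onto $\mathcal C$ of
$$z=(p-\tau_t\lambda\gamma,\ \tilde q),\qquad\tilde q=q-\tau_t\bar\xi .$$
Because $\mathcal C$ is a convex cone, $\langle(p^+,q^+),u\rangle\ge\langle z,u\rangle$ for every $u\in\mathcal C$. Choose $u=(1,\lambda\tilde q/\|\tilde q\|)$, or $u=(1,0)$ if $\tilde q=0$. Since $\|\tilde q\|\ge\tau_t\gamma-\lambda p$,
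$$(1+\lambda^2)p^+\ge p-\tau_t\lambda\gamma+\lambda\|\tilde q\|\ge(1-\lambda^2)p .$$
Hence $p^+\ge(1-2\lambda^2)p$. After $T$ rounds $p\ge D/2$, and the gap is at least $\lambda\gamma D/2=\sigma D/(8\sqrt{nK})$. ∎

## C Theoretical Analysis

### C.1 Core Lemmas

The three lemmas of this subsection hold in all four settings. The first describes one round.

**Lemma C.1.** *For every $u\in\operatorname{dom}\psi$,*
$$F(x_{t+1})-F(u)\le\frac{\|u-x_t\|^2-\|u-x_{t+1}\|^2}{2\tau_t}+\delta_t+(f-h_t)(x_t)-(f-h_t)(u),$$
*where $\delta_t=e_t+2\tau_t\|G_t-\nabla f(x_t)\|^2-d_t^2/(4\tau_t)$.*

*Proof.* Optimality in (2) gives
$$\psi(x_{t+1})-\psi(u)+\langle G_t,x_{t+1}-u\rangle\le\frac{\|u-x_t\|^2-\|u-x_{t+1}\|^2-d_t^2}{2\tau_t}.$$
Averaging the identity $\langle g_i,x_t-u\rangle=\phi_i(x_t)-\phi_i(u)-B_{\phi_i}(x_t,y_i)+B_{\phi_i}(u,y_i)$ gives
$$h_t(x_t)-h_t(u)\le\langle G_t,x_t-u\rangle+e_t .$$
Smoothness, Young's inequality and $L\tau_t\le1/4$ give
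$$f(x_{t+1})\le f(x_t)+\langle G_t,x_{t+1}-x_t\rangle+2\tau_t\|G_t-\nabla f(x_t)\|^2+\frac{d_t^2}{4\tau_t}.$$
Add the three inequalities. ∎

The second lemma bounds the effect of moving within a round.

**Lemma C.2.** $\ \mathbb Ee_t\lesssim L\nu_t+L\tau_t^2(LA_t+V)$.

*Proof.* Split
$$g_l=\big(g_l-\nabla\phi_l(x_t)\big)+\big(\nabla\phi_l(x_t)-\nabla\phi_l(x_*)\big)+\nabla\phi_l(x_*).$$
The functions $\frac1{b_t}\sum_{l<i}B_{\phi_l}(\cdot,y_l)$ and $\frac1{b_t}\sum_{l<i}B_{\phi_l}(\cdot,x_*)$ are convex and nonnegative. Their Bregman divergences are at most $B_{h_t}$, so they are $L$-smooth. Lemma 3.4(b) at $x_t$ then gives, for $i\le b_t+1$,
$$\Big\|\frac1{b_t}\sum_{l<i}g_l\Big\|^2\le6L(e_t+a_t)+3\|P_i\|^2 .\tag{7}$$
Consequently,
$$\|y_i-x_t\|^2\le\tau_t^2\big(2\|v_t\|^2+12L(e_t+a_t)+6\|P_i\|^2\big).\tag{8}$$
If the permutation is uniform and all components are $L'$-smooth, the same splitting and Lemma 3.4(a) give
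$$U_t\le6L'(\mathbb Ee_t+A_t)+3\sigma_*^2 .\tag{9}$$

It suffices to prove
$$\mathbb Ee_t\lesssim L\nu_t+L\tau_t^2(L\,\mathbb Ee_t+LA_t+V),$$
since $\mathbb Ee_t$ can then be absorbed for small $c$.

*Settings (I), (II) and (IV).* Let $\ell_i$ be the smoothness constant of $\phi_i$. Then $\frac1{b_t}\sum_i\ell_i\le L$ and
$$e_t\le\frac1{2b_t}\sum_i\ell_i\|y_i-x_t\|^2 .$$
By (8), we only need $\mathbb E\frac1{b_t}\sum_i\ell_i\|P_i\|^2\le2LV$. In setting (I), Cauchy–Schwarz gives $\|P_i\|^2\le\sigma_*^2$. In settings (II) and (IV), condition on the index of $\phi_i$ and apply Lemma D.1. This step uses only the marginal law of the current permutation.

*Setting (III).* Since $B_{f_j}\le nB_f$, every $f_j$ is $nL$-smooth. The inner steps, of size $\tau_t/n$, are therefore nonexpansive.

Let $\varphi_j(s)=B_{f_j}(x_t+s,x_t)$. These functions are convex and nonnegative, and $\frac1n\sum_j\varphi_j(s)\le\frac L2\|s\|^2$. Apply Lemma D.3 at position $i$, so that $\phi_i=f_j$. Put $s=y_i-x_t$ and $s'=y_i'-x_t$. By convexity,
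$$B_{f_j}(x_t,y_i)=\langle\nabla\varphi_j(s),s\rangle-\varphi_j(s)\le\varphi_j(2s)\le\tfrac12\varphi_j(4s')+\tfrac12\varphi_j\big(4(s-s')\big).$$
The index $j$ is uniform and independent of $(x_t,s')$, and $s'$ has the law of $s$. Hence
$$\mathbb EB_{f_j}(x_t,y_i)\le4L\,\mathbb E\|s\|^2+4nL\,\mathbb E\|s-s'\|^2 .$$

If $J\ge i$, then $s=s'$. Otherwise, the two runs use different components before position $i$ only at position $J$. Nonexpansiveness and Lemma D.3 give $\mathbb E\|s-s'\|^2\le4\tau_t^2U_t/n^2$.

Now bound $\mathbb E\|s\|^2$ by (8) and Lemma D.1, and bound $U_t$ by (9) with $L'=nL$. Averaging over $i$ gives the required inequality. ∎

The third lemma bounds every suffix average, including the last iterate.

**Lemma C.3.** *For every $q\in[T]$,*
$$S_q+\frac{\operatorname{av}(\nu)}{48\tau}\le\frac{R^2}{\tau T}+C\tau\operatorname{av}(Q)+\sum_{t=2}^T\kappa_t\zeta_t ,$$
*with coefficients $0\le\kappa_t\le\alpha_t$. In the final epoch they also satisfy $\kappa_t\le\hat\kappa_t$, where*
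$$\hat\kappa_t=\alpha_t-\alpha_{t-1}+\mathbb 1\{t>q\}\frac{\tau_{t-1}}{\Gamma_q},\qquad2\le t\le T+1 .$$

*Proof.* *Step 1: comparison with earlier iterates.* For $s\le t$ we claim that
$$\mathbb E(f-h_t)(x_s)=\begin{cases}\zeta_s&\text{if rounds $s$ and $t$ lie in the same epoch},\\0&\text{otherwise.}\end{cases}$$
If $m=1$, both sides vanish. Under RR, the first case holds because the positions not visited before round $s$ are conditionally exchangeable. The second holds because the later permutation is independent of $x_s$. Similarly, $\zeta_1=0$.

Let $\theta_s\in(0,1]$ be the fraction of the sum $\Gamma_s$ that comes from the epoch of round $s$. Multiply Lemma C.1 by $\tau_t$ and take expectations. Sum over $t\ge1$ with $u=x_*$, and over $t\ge s$ with $u=x_s$. This gives
$$\Gamma_1S_1\le\frac{D^2}2+\sum_{t\ge1}\tau_t(\mathbb E\delta_t+\zeta_t),\qquad
\Gamma_s(S_s-\Delta_s)\le\sum_{t\ge s}\tau_t(\mathbb E\delta_t+\zeta_t)-\theta_s\Gamma_s\zeta_s .$$
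From $\Gamma_{s-1}S_{s-1}=\tau_{s-1}\Delta_s+\Gamma_sS_s$ we obtain
$$S_s-S_{s-1}=\Big(\frac1{\Gamma_s}-\frac1{\Gamma_{s-1}}\Big)\Gamma_s(S_s-\Delta_s).$$
Sum over $2\le s\le q$ and write $\omega_t=1/\Gamma_{t\wedge q}$. Then
$$S_q\le\frac{D^2}{2\Gamma_1}+\sum_{t=1}^T\omega_t\tau_t\mathbb E\delta_t+\sum_{t=2}^T\kappa_t\zeta_t,\qquad
\kappa_t=\begin{cases}\alpha_t-\theta_t\alpha_{t-1},&t\le q,\\ \tau_t/\Gamma_q,&t>q.\end{cases}\tag{10}$$
The stated bounds on $\kappa_t$ hold because $\alpha_t$ increases, $\tau_t$ and $\Gamma_t$ decrease, and $\theta_t=1$ in the final epoch.

*Step 2: absorbing the correction.* Lemma C.2, and (7) with $i=b_t+1$, give
$$\tau_t\mathbb Ee_t+\tau_t^2\,\mathbb E\|G_t\|^2\lesssim\epsilon\nu_t+\tau_t^2Q_t .\tag{11}$$
Together with $\|\nabla f(x_t)\|^2\le2Lf(x_t)$, this yields
$$\tau_t\mathbb E\delta_t\le C\epsilon\nu_t+C\tau_t^2Q_t-\tfrac14\mathbb Ed_t^2 .\tag{12}$$
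By (2) and (3), $\tau_tv_{t+1}=x_t-x_{t+1}-\tau_tG_t$. Since the stepsizes decrease,
$$\nu_{t+1}\le2\,\mathbb Ed_t^2+2\tau_t^2\,\mathbb E\|G_t\|^2 .$$
Combining this with (11) and (12),
$$\tau_t\mathbb E\delta_t\le C\epsilon\nu_t-\tfrac18\nu_{t+1}+C\tau_t^2Q_t .$$

Choose $c$ so that $C\epsilon\le1/48$. By (4), $\omega_t\le3\omega_{t-1}$ and $\omega_t\tau_t^2\le2\tau/T$. Therefore
$$\sum_{t=1}^T\omega_t\tau_t\mathbb E\delta_t\le\frac{\omega_1\nu_1}{24}-\frac1{48}\sum_{t=1}^T\omega_t\nu_t+C\tau\operatorname{av}(Q).$$
Finally, $\omega_1\le2/(\tau T)$, $\omega_t\ge1/(\tau T)$ and $R^2=D^2+\nu_1$. Substituting into (10) proves the lemma. ∎

### C.2 Stability under Random Reshuffling

This subsection is in setting (IV). We first show that the correction does not amplify perturbations.

**Lemma C.4.** *Suppose two runs use the same components, in the same order, in a round $s\ge2$. Then $\|w_{s+1}-w'_{s+1}\|\le\|w_s-w'_s\|$.*

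*Proof.* A tilde denotes the difference between the two runs. By (3), monotonicity of $\partial\psi$ and $\tau_s\le\tau_{s-1}$,
$$\|\tilde w_s\|^2=\|\tilde x_s+\tau_{s-1}\tilde v_s\|^2\ge\|\tilde x_s\|^2+\tau_s^2\|\tilde v_s\|^2 .$$
Let $\eta=\tau_s/b_s$ and
$$u_i=\tilde x_s-\eta\sum_{l<i}\tilde g_l=\tilde y_i+(i-1)\eta\tilde v_s .$$
Then $u_1=\tilde x_s$ and $u_{b_s+1}=\tilde w_{s+1}$. Lemma 3.4(a) and $\eta L\le1$ give
$$\begin{aligned}\|u_{i+1}\|^2-\|u_i\|^2&=-2\eta\langle\tilde g_i,\tilde y_i\rangle-2(i-1)\eta^2\langle\tilde g_i,\tilde v_s\rangle+\eta^2\|\tilde g_i\|^2\\&\le-\frac\eta L\|\tilde g_i\|^2+2\eta\tau_s\|\tilde g_i\|\|\tilde v_s\|\\&\le\eta L\tau_s^2\|\tilde v_s\|^2 .\end{aligned}$$
Summing over $i$ and using $L\tau_s\le1$,
$$\|\tilde w_{s+1}\|^2\le\|\tilde x_s\|^2+L\tau_s^3\|\tilde v_s\|^2\le\|\tilde w_s\|^2 .\qquad∎$$

**Lemma C.5.** *Let $\hat\tau_k=\tau(K-k+1)/K$ be the largest $\tau_t$ in epoch $k$, and let $\hat U_k$ be the mean of $U_t$ over that epoch. For every round $t$ of epoch $k$,*
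$$A_t\le2\Phi_t+\frac{8L\hat\tau_k^2}{b^2}\hat U_k,\qquad\zeta_t\le C\frac{\hat\tau_k}{b}\big(\hat U_k+\sigma_*^2+L\Phi_t\big).$$

*Proof.* Apply Lemma D.3 at the first position of round $t$. If $J$ does not precede this position, then $x_t'=x_t$.

Otherwise $J$ lies in a round $r<t$ of the same epoch. Let $y$ and $g$ be the query point and the gradient at position $J$ in the original run. Just after that step, the two runs differ by $\frac{\tau_r}{b_r}\|g-\nabla f_j(y)\|$.

The runs share $v_r$, and the remaining steps of round $r$ are nonexpansive. The same quantity therefore bounds $\|w_{r+1}-w_{r+1}'\|$. By Lemma C.4 and nonexpansiveness of the proximal map, it also bounds $\|x_t-x_t'\|$. Averaging over $J$ and using Lemma D.3,
$$\mathbb E\|x_t-x_t'\|^2\le\frac4n\sum_{r\text{ in epoch }k}\frac{\tau_r^2}{b_r}U_r\le\frac{8\hat\tau_k^2}{b^2}\hat U_k .\tag{13}$$

The positions of round $t$ are exchangeable given $x_t$. Hence $A_t=\mathbb EB_{f_j}(x_t,x_*)$ and $\mathbb Eh_t(x_t)=\mathbb Ef_j(x_t)$. Since $j$ is uniform and independent of $x_t'$, which has the law of $x_t$,
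$$\mathbb EB_{f_j}(x_t',x_*)=\mathbb Ef_j(x_t')=\Phi_t,\qquad\mathbb E\|\nabla f_j(x_t')\|^2\le2\sigma_*^2+4L\Phi_t .$$

Lemma 3.4(b), applied to $B_{f_j}(\cdot,x_*)$, gives $A_t\le2\Phi_t+L\,\mathbb E\|x_t-x_t'\|^2$. With (13), this is the first claim.

For the second claim, convexity and Cauchy–Schwarz give
$$\zeta_t=\mathbb E[f_j(x_t')-f_j(x_t)]\le\mathbb E\langle\nabla f_j(x_t'),x_t'-x_t\rangle\le\frac{\hat\tau_k}b\sqrt{8\hat U_k\,(2\sigma_*^2+4L\Phi_t)} .$$
The AM–GM inequality finishes the proof. ∎

## D Technical Lemmas

**Lemma D.1.** *Suppose the permutation containing round $t$ is uniform. Then $\mathbb E\|P_i\|^2\le\sigma_*^2/b_t$ for $i\le b_t+1$. For $i\le b_t$, the same bound holds conditionally on the index of $\phi_i$.*

*Proof.* The vectors $\xi_j=\nabla f_j(x_*)$ sum to zero. Two distinct draws without replacement therefore have expected inner product $-\sigma_*^2/(n-1)\le0$. This gives the first claim.

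For the second, condition on the index of $\phi_i$ being $j$. Let $r=i-1$ and $\Sigma=\sum_{l\ne j}\|\xi_l\|^2$. The preceding $r$ indices of the round are a uniform sample from $[n]\setminus\{j\}$, so
$$\mathbb E\big[\|b_tP_i\|^2\mid j\big]=\frac r{n-1}\Sigma+\frac{r(r-1)}{(n-1)(n-2)}\big(\|\xi_j\|^2-\Sigma\big)\le\frac r{n-1}\big(\Sigma+\|\xi_j\|^2\big)=\frac{rn\sigma_*^2}{n-1}.$$
The term with $r(r-1)$ is absent when $r\le1$. Finally, $r/(n-1)\le(b_t-1)/(n-1)\le b_t/n$. ∎

**Lemma D.2.** *If $\rho_t\ge0$ and $\rho_t/\tau_t$ is nondecreasing on $[T]$, then $\sum_{t=1}^T\rho_t\Delta_{t+1}\le M\sum_{t=1}^T\rho_t$.*

*Proof.* Write $\rho_t=\tau_t\sum_{q\le t}\mu_q$ with $\mu_q\ge0$. Then
$$\sum_t\rho_t\Delta_{t+1}=\sum_q\mu_q\Gamma_qS_q\le M\sum_q\mu_q\Gamma_q=M\sum_t\rho_t .\qquad∎$$

**Lemma D.3.** *Under RR, fix an epoch $k$ and a position $p\in[n]$, and let $j=\pi_k(p)$. Let $J$ be an independent uniform position. Obtain $\pi'$ from $\pi_k$ by exchanging the entries at $p$ and $J$. Use primes for the run driven by $\pi_1,\dots,\pi_{k-1},\pi'$.*

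*The primed run has the same law as the first $k$ epochs of the original run, and $j$ is uniform and independent of the primed run. Moreover, if $y$ and $g$ are the query point and the gradient of the original run at a fixed position $r<p$ of epoch $k$, then*
$$\mathbb E\|g-\nabla f_j(y)\|^2\le4\,\mathbb E\|g\|^2 .$$

*Proof.* Given $J$ and the earlier permutations, $\pi'$ is uniform. Hence the primed run has the stated law, and $J$ is independent of $(\pi_1,\dots,\pi_{k-1},\pi')$. It follows that $j=\pi'(J)$ is uniform given these permutations.

The point $y$ is determined by the earlier epochs and the first $r-1$ entries of $\pi_k$. Given these, $\pi_k(r)$ and $\pi_k(p)$ have the same law. Thus $\mathbb E\|\nabla f_j(y)\|^2=\mathbb E\|g\|^2$, and the last claim follows from $\|u-u'\|^2\le2\|u\|^2+2\|u'\|^2$. ∎
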